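# Large Peer-to-Peer Systems That Always Cover Their Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study an excludable public good shared by $n$ peers with arbitrary quasilinear preferences, drawn independently from a distribution on a finite set of types. There are finitely many designs for the good, each with cost proportional to $n$. We seek a randomized mechanism that is incentive compatible, individually rational and covers its cost from nonnegative contributions at every profile of types, in expectation over its own lottery. The large-$n$ behavior is decided, except in the critical case $\lambda^*=1$, by a number $\lambda^*$ defined through a Hamilton–Jacobi inequality. If $\lambda^*>1$, a mechanism that does not know the distribution obtains a fraction $1-o(1)$ of the optimal Bayesian welfare. If $\lambda^*<1$, every mechanism meeting the constraints provides the good with exponentially small probability. We prove that $\lambda_B/\sqrt5\le\lambda^*\le\lambda_B$, where $\lambda_B$ is the ratio of monopoly revenue to cost. For linear one-parameter preferences, $\lambda^*=\lambda_B$. In general the two can differ. In an example with three types and two grades of service, posted prices serve everyone and cover the cost on average, yet the ex-post constraints drive welfare to zero.**

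***Index Terms*—Cost sharing, dominant strategies, excludable public goods, large deviations, mechanism design, peer-to-peer (P2P).**

## I. Introduction

A peer-to-peer (P2P) system usually has no sponsor. Whatever it provides must be paid for, in cash or in kind, by the peers who turn up. Can it be run so that it never spends more than it collects, no peer loses by joining, and no peer gains by lying? How much welfare does this cost, and does the loss disappear when there are many peers?

Courcoubetis and Weber [1] model a P2P system as an excludable public good. They show that a fixed contribution is asymptotically as good as the optimal Bayesian mechanism. They also prove that cost-covering can be required at every profile of types without loss. In their footnote 2 they announce that incentive compatibility and individual rationality can be strengthened in this way instead. They do not strengthen all three constraints together, and they stress that their analysis depends on each peer being described by one number.

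These two limitations are connected. A single fee is easily made safe: build the system only if enough peers agree to pay. But when peers differ in what they want, the system may need a menu of services and prices, and a threat of cancellation then spoils the incentives. A peer who prefers a cheap item will buy a dear one if that saves the system. One might expect this to be unimportant for large $n$, since a peer is very unlikely to be pivotal. That expectation is false.

For finite sets of types and designs, independent identically distributed types, and cost proportional to $n$, we prove the following.

1. *The outcome is all or nothing.* There is a coverage ratio $\lambda^*$, defined without reference to $n$. If $\lambda^*>1$, the three ex-post constraints are asymptotically free, even for a planner who does not know the distribution of types. If $\lambda^*<1$, they force the probability of provision to be exponentially small, even for a planner who does.
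2. *The bad case can occur when the Bayesian problem is easy.* It occurs with three types and two grades of service. With more types, the value forgone can be any multiple of the cost.
3. *A constant margin is enough.* If monopoly revenue exceeds $\sqrt5$ times the cost, the good case holds. With linear one-parameter preferences, it is enough that monopoly revenue exceeds the cost.

Section II gives the model. Section III states the main theorem, works through the example, bounds $\lambda^*$, and identifies the place of fixed contributions. Section IV returns to file sharing and wireless LANs, and Section V concludes. The longer proofs are in the appendices.

### A. Related Work

The Bayesian theory of large public good economies includes Mailath and Postlewaite [2], Hellwig [3], Norman [4] and [1]. Norman's fixed fee mechanism is truthful in dominant strategies, in a model with one parameter. Fang and Norman [5] study Bayesian mechanisms for several excludable goods. Our Lemma 1 is a routine argument of the kind used in this literature. Dominant strategies for nonexcludable goods are studied in [6] and [7]. There the obstacle is free riding, which is already present in the Bayesian problem.

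Our constraints are the usual ones of strategyproof cost sharing [8], [9], with lotteries permitted. For one service, equal cost sharing builds the good whenever some uniform price can pay for it. This fact underlies the profit extraction of Goldberg *et al.* [10], and Theorems 2 and 3 show how far it extends to menus in large systems. The closest multiparameter result we know is the potential mechanism of Dobzinski and Ovadia [11]. It always covers its cost, and for subadditive costs it approximates the social cost within a factor $O(\log n)$ in the worst case. That guarantee does not secure positive welfare when value and cost are both of order $n$. Yao [12] separates Bayesian from dominant-strategy revenue in multi-item auctions. We know of no earlier characterization of the large-population limit considered here.

Several ingredients are borrowed. Quoting each agent terms that depend only on the others' reports is standard [10], [13]. Cornelli [14] uses the provision decision to discriminate between buyers. Relaxed limits and sup-convolution come from the theory of viscosity solutions [15], and our sum of exponential patches resembles the use of subsolutions in importance sampling [16]. The preferences in our example are of the kind in the FedEx problem [17].

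## II. A Model With General Preferences

There is a finite set of designs $Q$. Building $Q$ costs $nc(Q)$, where $c(Q)>0$, and building nothing is free. Design $Q$ offers a finite set $A(Q)$ of services, these sets being disjoint. Each peer receives one service of the chosen design or is excluded.

Peer $i$ has a private type $\theta_i$ in a finite set $T$. Types are independent, with distribution $F$ in the simplex $\Delta$ of distributions on $T$. Type $\theta$ values service $a$ at $v_\theta(a)\in\mathbb R$ and exclusion at zero. His utility is value less payment. Nothing is assumed about $v$. A usage cost can be included by subtracting it from both value and payment. Write
$$z_\theta(Q)=\max\Big\{0,\max_{a\in A(Q)}v_\theta(a)\Big\}.$$

For a nonnegative vector, $|\cdot|$ denotes the sum of its coordinates, and $\|\cdot\|$ is the Euclidean norm. For nonnegative vectors $x$, indexed by services, and $s$, indexed by designs, $x\preceq s$ means that $\sum_{a\in A(Q)}x(a)\le s_Q$ for every $Q$.

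At each profile $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, a mechanism specifies building probabilities $s$ with $|s|\le1$, service probabilities $x_i\preceq s$, and expected payments $p_i$. Its expected social welfare is
$$E\Big[\sum_i v_{\theta_i}\cdot x_i(\boldsymbol\theta)-n\,c\cdot s(\boldsymbol\theta)\Big].\tag{1}$$
We call it an *ex-post mechanism* if, for all $\boldsymbol\theta$, $i$ and $\theta'$,
$$v_{\theta_i}\cdot x_i(\boldsymbol\theta)-p_i(\boldsymbol\theta)\ge v_{\theta_i}\cdot x_i(\theta',\boldsymbol\theta_{-i})-p_i(\theta',\boldsymbol\theta_{-i}),\tag{2}$$
$$0\le p_i(\boldsymbol\theta)\le v_{\theta_i}\cdot x_i(\boldsymbol\theta),\tag{3}$$
$$\sum_i p_i(\boldsymbol\theta)\ge n\,c\cdot s(\boldsymbol\theta).\tag{4}$$
Payments are nonnegative, as contributions in kind must be.

The only averaging in (2)–(4) is over the mechanism's own lottery. If there is one design and services can be time-shared, the only lottery needed is whether to build. Giving peer $i$ the shares $x_i/s$ and charging him $p_i/s$ when the system is built then makes (3) and (4) hold for both outcomes.

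The benchmark is the second-best welfare $\Phi_n(F)$, as in [1]. This is the supremum of (1) when payments may have either sign, incentive compatibility and rationality hold only in expectation over $\boldsymbol\theta_{-i}$, and (4) holds only in expectation over $\boldsymbol\theta$.

## III. An Asymptotically Optimal Ex-Post Mechanism

### A. The Coverage Ratio

We begin with a problem for a single peer, whose report $\theta$ multiplies the probability of building by $e^{w_\theta}$. For $w\in\mathbb R^T$, a *$w$-tariff* consists of a vector $\sigma\ge0$ indexed by designs, and items $(x_\theta,p_\theta)$, such that for all $\theta,\theta'$,
$$x_\theta\preceq e^{w_\theta}\sigma,\qquad p_\theta\ge0,\qquad v_\theta\cdot x_\theta-p_\theta\ge\max\{0,\ v_\theta\cdot x_{\theta'}-p_{\theta'}\}.\tag{5}$$
For $\mu\in\Delta$, define the linear program
$$H(\mu,w)=\max\Big\{\sum_\theta\mu_\theta e^{-w_\theta}p_\theta\ :\ (\sigma,x,p)\text{ is a $w$-tariff with }c\cdot\sigma=1\Big\}.\tag{6}$$
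Adding one constant to every $w_\theta$ does not change $H$. A $0$-tariff is an ordinary posted menu, so
$$\lambda_B(F)=H(F,0)$$
is the greatest ratio of revenue to cost that a posted menu can achieve. Lemma 1 in Appendix I implies that $\Phi_n=o(n)$ if $\lambda_B<1$.

An *exponent* is an upper semicontinuous function $G:\Delta\to[-\infty,0]$. A vector $w$ is a *slope* of $G$ at $\mu$ if $G(\mu)>-\infty$ and, for some $K\ge0$,
$$G(\xi)\le G(\mu)+w\cdot(\xi-\mu)+K\|\xi-\mu\|^2\quad\text{for all }\xi\in\Delta.\tag{7}$$
The *coverage ratio* is
$$\lambda^*(F)=\sup_{G:\ G(F)=0}\ \inf\{H(\mu,w):\ \mu\in\Delta,\ w\text{ a slope of }G\text{ at }\mu\},\tag{8}$$
where the supremum is over exponents. Since $0$ is a slope at $F$, we have $\lambda^*\le\lambda_B$.

**Theorem 1:** In the model of Section II, there is a sequence of ex-post mechanisms $\mathcal M_n$, not depending on $F$, such that the following hold for every $F\in\Delta$.

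(a) If $\lambda^*(F)>1$, then $\Phi_n(F)=\Theta(n)$ and the expected social welfare of $\mathcal M_n$ is $(1-o(1))\Phi_n(F)$.

(b) If $\lambda^*(F)<1$, there is a $\gamma>0$ such that, for all large $n$, every ex-post mechanism builds with probability at most $e^{-\gamma n}$.

The proof is in Appendices I–III. Multiplying all costs by a factor divides $\lambda^*$ by that factor. The omitted case $\lambda^*=1$ therefore arises at no more than one scale of costs.

The idea is as follows. Suppose the probability of building is about $e^{nG(\mu)}$ when the reports have empirical distribution $\mu$. Each peer then faces a $w$-tariff with $w=\nabla G(\mu)$, and (4) becomes the inequality $H(\mu,\nabla G(\mu))\ge1$. We want $G(F)=0$, but $G$ must be $-\infty$ at populations that value the system below its cost. Between these, peers are pivotal. The question is whether $G$ can descend while covering the cost all the way down.

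If it can, it supplies a reserve mechanism whose surplus near $F$ is at least about $e^{-nK\|\mu-F\|^2}$. The second-best menu, slightly adjusted, can be phased out at rate $e^{-n\delta\|\mu-F\|}$, with a deficit only where it is finally cut off. At short distances the first quantity is much the larger. A small probability of running the reserve therefore pays for the deficit.

### B. A Numerical Example

There is one design, with cost $c$ per peer, and two services, slow and fast.

| Type | Value of slow | Value of fast | Probability |
|---|---|---|---|
| 1 | 1 | 1 | 0.80 |
| 2 | 0 | 2 | 0.19 |
| 3 | 3 | 3 | 0.01 |

Prices of 1 for slow and 2 for fast give every peer a favorite service and raise 1.19 per peer on average. If $c=1.18$, these prices are asymptotically first-best, and the chance that they fail to cover the cost is exponentially small.

**Theorem 2:** (a) In this example, if $c>1.171$, every ex-post mechanism builds with probability exponentially small in $n$. This remains true if negative payments are allowed. Consequently $\lambda^*<0.985\,\lambda_B$, and $\lambda^*<1<\lambda_B$ when $c=1.18$.

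(b) For every $R$, there is an example with one design and finitely many types in which posted prices give every peer a favorite service, expected revenue exceeds cost, and expected value exceeds $R$ times cost, but every ex-post mechanism builds with exponentially small probability.

*Proof of (a):* For $\nu\in(0,\infty)^3$, let
$$Z(\nu)=\sum_{\boldsymbol\theta}s(\boldsymbol\theta)\prod_j\nu_{\theta_j}\ \le\ |\nu|^n,$$
$$(X_\theta,P_\theta)=\sum_i\sum_{\boldsymbol\theta_{-i}}\big(|x_i(\theta,\boldsymbol\theta_{-i})|,\ p_i(\theta,\boldsymbol\theta_{-i})\big)\prod_{j\ne i}\nu_{\theta_j}.$$
Then $0\le X_\theta\le\partial Z/\partial\nu_\theta$, and (4) gives $ncZ\le\sum_\theta\nu_\theta P_\theta$. Rationality gives $P_1\le X_1$ and $P_2\le2X_2$. Type 3 can imitate either other type, so $3X_3-P_3\ge\max\{X_2,2X_1\}$. Hence
$$ncZ\le\nu_1X_1+(2\nu_2-\nu_3)X_2+3\nu_3X_3,\tag{9}$$
$$ncZ\le(\nu_1-2\nu_3)X_1+2\nu_2X_2+3\nu_3X_3.\tag{10}$$

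Follow in turn the two paths
$$\nu(u)=(176u,\ 6u^2-u^3,\ u^3),\qquad1\le u\le4,$$
$$\nu(u)=(768u-64u^3,\ 32u^2,\ 64u^3),\qquad1\le u\le2.$$
They lead from $(176,5,1)$ through $(704,32,64)$ to $(1024,128,512)$, whose coordinates sum to 1664. On the first path, $u\,d\nu/du$ is nonnegative and equals the vector of coefficients in (9). On the second, the same is true of (10). So $u\,dZ/du\ge ncZ$ on both, and $Z$ grows by a factor of at least $8^{nc}$. By homogeneity,
$$Z(\nu^0)\le8^{-nc},\qquad\text{where }\nu^0=(176,5,1)/1664.$$

A calculation gives
$$\sum_\theta F_\theta\log(F_\theta/\nu^0_\theta)=2.4346\ldots<1.171\log8.$$
By Hoeffding's inequality, $\prod_jF_{\theta_j}/\nu^0_{\theta_j}$ exceeds $8^{1.171n}$ with exponentially small probability. The remaining profiles contribute at most $8^{1.171n}Z(\nu^0)\le8^{(1.171-c)n}$ to the probability of building. We have not used $p_i\ge0$.

Finally, $c\lambda^*$ does not depend on $c$, so Theorem 1(a) forces $c\lambda^*\le1.171$. The posted prices show that $c\lambda_B\ge1.19$. ∎

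Part (b) is proved in Appendix IV.

### C. Bounds on the Coverage Ratio

In the example, type 3 gains the most but pays less than type 2. Call a $0$-tariff *ordered* if its net utilities $U_\theta=v_\theta\cdot x_\theta-p_\theta$ satisfy $U_\theta\le U_{\theta'}$ whenever $p_\theta<p_{\theta'}$.

**Theorem 3:** In the model of Section II, the following hold for every $F$.

(a) $\lambda^*(F)\ge\lambda_B(F)/\sqrt5$.

(b) $\lambda^*(F)\ge F\cdot p$ for every ordered $0$-tariff with $c\cdot\sigma=1$.

(c) If $T\subset\mathbb R$ and $v_\theta(a)=\theta u(a)-k(a)$ with $u\ge0$, then $\lambda^*(F)=\lambda_B(F)$.

The proof is in Appendix V. The constant in (a) does not depend on the numbers of types, services or designs.

### D. Fixed Contributions

A fixed contribution $f$ admits a peer to his favorite service. The best ratio of revenue to cost for such a scheme is
$$\lambda_{\rm fix}(F)=\max_{Q,\ f\ge0}\ \frac{f\,F\{\theta:z_\theta(Q)\ge f\}}{c(Q)}.$$
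These tariffs are ordered, so $\lambda_{\rm fix}\le\lambda^*$. The next result shows that $\lambda_{\rm fix}$ is itself a threshold.

With one design, call a mechanism *monotone* if $s$ does not fall when a report is replaced by one that values every service at least as highly.

**Corollary 1:** Suppose there is one design and that, for each $\theta$, the set $T$ contains a type $\bar\theta$ who values every service at $z_\theta$. If $\lambda_{\rm fix}>1$, some monotone ex-post mechanism builds with probability tending to 1. If $\lambda_{\rm fix}<1$, every monotone ex-post mechanism builds with exponentially small probability.

*Proof:* In the first case, offer the best fee and build if the peers who accept it cover the cost.

In the second, let $\bar F$ be the distribution of $\bar\theta$. Monotonicity makes building at least as likely under $\bar F$ as under $F$. The types $\bar\theta$ regard all services as one good, for which a posted price maximizes revenue [18]. Thus $\lambda^*(\bar F)\le\lambda_B(\bar F)=\lambda_{\rm fix}(F)<1$, and Theorem 1(b) applies. ∎

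Giving up monotonicity can raise the threshold by an unbounded factor. For $j=1,\dots,m$, let a peer want only service $j$, at value $2^j$, with probability $2^{-j}$, and otherwise want nothing. Then $c\lambda_{\rm fix}<2$, while $c\lambda^*\ge m/\sqrt5$.

## IV. Application to File Sharing and WLANs

In the file sharing model of [1], a peer values a library of size $Q$ at $\theta u(Q)$. In the wireless LAN model, each participant also imposes a congestion cost. Both have the form in Theorem 3(c). Suppose $\theta$ and $Q$ range over finite sets and each design has a positive set-up cost per peer. Then, whenever $\lambda_B>1$, all three constraints can be imposed ex post at a vanishing relative loss and without knowledge of $F$.

Now suppose that peers also differ in their need for download speed, or in the regions in which they roam. Theorem 2 shows that a profitable menu no longer guarantees that the system can finance itself. Two sufficient conditions remain. One is that a fixed contribution more than pays for some design, however small, and whether or not we wish to build that design. The other is that some menu raises more than $\sqrt5$ times its cost. Under either condition, $\mathcal M_n$ asymptotically obtains the full second-best welfare.

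## V. Conclusion

For finite sets of types and designs, and apart from the critical case, we have determined what a large system can achieve when incentives, participation and cost-covering are required at every profile. It achieves asymptotically all of the second-best welfare or none, according to whether $\lambda^*$ is above or below 1.

The results have limits. We give no rate of convergence in Theorem 1(a), and $\mathcal M_n$ is not designed to be simple or quick to compute. The impossibility concerns exact cost-covering. The scheme $\mathcal S$ of Appendix III-D can be constructed whenever $\lambda_B>1$, and shows that an exponentially small outside subsidy suffices to come within any fixed fraction of the second best. Finally, the worst-case value of $\lambda^*/\lambda_B$ lies between $1/\sqrt5$ and $0.985$. Its exact value remains open, as does the extension to infinite type sets.

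## Appendix I. The Bayesian Limit

In Appendices I–III, choose the unit of value so that $-1\le v_\theta(a)\le1$ and $c(Q)\le1$. Let $d$ be the number of types, $c_0=\min_Qc(Q)$, and $M=\sqrt d/c_0$. Any $w$-tariff with $c\cdot\sigma=1$ satisfies
$$0\le e^{-w_\theta}p_\theta\le\sum_Q\sigma_Qz_\theta(Q)\le1/c_0.$$
Its objective in (6) is therefore $M$-Lipschitz in $\mu$, and
$$H(\mu,w)\le\max_Q\ \mu\cdot z(Q)/c(Q).\tag{11}$$

Let $W(F)$ be the maximum of $\sum_\theta F_\theta v_\theta\cdot x_\theta-c\cdot\sigma$ over $0$-tariffs with $|\sigma|\le1$ and $F\cdot p\ge c\cdot\sigma$. Then $0\le W\le1$. If $\lambda_B>1$, then $W>0$, since welfare is at least profit. If $\lambda_B<1$, only $\sigma=0$ is feasible and $W=0$.

**Lemma 1:** $\limsup_n\Phi_n(F)/n\le W(F)$.

*Proof:* Take nearly optimal Bayesian mechanisms, made symmetric by averaging over relabelings of the peers. Let $\sigma^n=E[s]$. For $\theta$ in the support of $F$, let $(x^n_\theta,p^n_\theta)$ be the expected service and payment of a peer of type $\theta$. Then $x^n_\theta\preceq E[s\mid\theta_1=\theta]$.

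By independence, $n\operatorname{var}(E[s_Q\mid\theta_1])\le\operatorname{var}(s_Q)\le1$. Hence $E[s\mid\theta_1=\theta]-\sigma^n\to0$. The payments are bounded, since $p^n_\theta\le1$ and their mean is nonnegative. A subsequential limit is thus a cost-covering menu that satisfies (5), with $w=0$, for types in the support, except that some prices may be negative.

Raise the negative prices to zero. Types whose prices are unchanged keep their items. All other types, including those outside the support, choose a best item or none. A type whose price was raised can still have his old item free, so his new choice has at least as much gross value. The result is a $0$-tariff with no less revenue and no less welfare. ∎

## Appendix II. Proof of Theorem 1(b)

Suppose the conclusion fails. Then, along a subsequence of $n$, there are ex-post mechanisms that build with probability $e^{-o(n)}$. We show that $\lambda^*(F)\ge1$.

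After averaging over relabelings, $s=s^n(k)$ depends only on the vector $k$ of type counts. A peer who reports $\theta$ when the others have counts $k'$ receives $x_\theta(k')\preceq s^n(k'+e_\theta)$ and pays $p_\theta(k')$. Here $e_\theta$ is a unit vector. With $n$ in our subsequence, define
$$G(\mu)=\lim_{\epsilon\downarrow0}\ \limsup_n\ \max_{\|k/n-\mu\|\le\epsilon}\ \frac1n\log|s^n(k)|.$$
This is an exponent. Also $G(F)=0$, because $k/n$ lies outside any fixed neighborhood of $F$ with exponentially small probability.

Let $w$ be a slope of $G$ at $\mu$, with constant $K$. We must show that $H(\mu,w)\ge1$. For $\xi\in\mathbb R^T$ and $k\in\mathbb Z^T$, put
$$\varphi(\xi)=G(\mu)+w\cdot(\xi-\mu)+(K+1)\|\xi-\mu\|^2,\qquad\omega(k)=e^{-n\varphi(k/n)}.$$
Pass to a further subsequence with counts $k_n$ such that $k_n/n\to\mu$ and $n^{-1}\log|s^n(k_n)|\to G(\mu)$. Then
$$Z_n:=\sum_{|k|=n}\omega(k)|s^n(k)|\ge e^{-o(n)}.$$

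On $\Delta$ we have $G(\xi)-\varphi(\xi)\le-\|\xi-\mu\|^2$. By compactness and the definition of $G$, the terms of $Z_n$ with $\|k/n-\mu\|\ge\epsilon$ are uniformly at most $e^{-n\epsilon^2+o(n)}$. There are polynomially many terms. So $k/n\to\mu$ in probability under the weights $\omega(k)|s^n(k)|/Z_n$. Moreover,
$$\frac{\omega(k-e_\theta)}{\omega(k)}=\exp\Big\{w_\theta+(K+1)\Big(2\Big(\frac{k_\theta}n-\mu_\theta\Big)-\frac1n\Big)\Big\}.\tag{12}$$
This ratio is bounded, and it tends to $e^{w_\theta}$ as $n\to\infty$ and $k/n\to\mu$.

Define
$$\sigma^n=\frac1{Z_n}\sum_{|k|=n}\omega(k)s^n(k),\qquad(x^n_\theta,p^n_\theta)=\frac1{Z_n}\sum_{|k'|=n-1}\omega(k')\big(x_\theta(k'),p_\theta(k')\big).$$
The weights in the second sum do not depend on $\theta$. These items therefore inherit incentive compatibility, rationality and nonnegative prices. By (12) and the concentration just proved,
$$x^n_\theta\ \preceq\ \frac1{Z_n}\sum_{|k|=n}\omega(k-e_\theta)s^n(k)=e^{w_\theta}\sigma^n+o(1).$$
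Similarly, (4) and the bound $0\le p_\theta(k-e_\theta)\le|s^n(k)|$ give
$$c\cdot\sigma^n\le\frac1{Z_n}\sum_{|k|=n}\omega(k)\sum_{\theta:\,k_\theta\ge1}\frac{k_\theta}n\,p_\theta(k-e_\theta)=\sum_\theta\mu_\theta e^{-w_\theta}p^n_\theta+o(1).$$
All these quantities are bounded, and $|\sigma^n|=1$. A subsequential limit, divided by $c\cdot\sigma>0$, is a $w$-tariff showing that $H(\mu,w)\ge1$. ∎

## Appendix III. Proof of Theorem 1(a)

A *scheme* is a system of functions $s$, $x_i\preceq s$ and $p_i$ satisfying (2) and (3), but not necessarily (4) or $|s|\le1$. Nonnegative combinations of schemes are schemes. The *surplus* of a scheme is
$$b=\frac1n\sum_ip_i-c\cdot s.$$
At a given profile, $\mu$ denotes the empirical distribution of the reports. Changing one report moves $\mu$ by at most $2/n$.

### A. Turning a Tariff Into a Scheme

**Lemma 2:** Take a $w$-tariff $(\sigma,x,p)$, a point $\mu_0\in\Delta$, and a function $\phi:\Delta\to[0,1]$. Let $\phi^{(i)}$ be the minimum of $\phi(\mu)$ over peer $i$'s possible reports, with the other reports fixed. Put $h=e^{nw\cdot(\mu-\mu_0)}$. Then
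$$s=\phi(\mu)h\sigma,\qquad(x_i,p_i)=\phi^{(i)}he^{-w_{\theta_i}}(x_{\theta_i},p_{\theta_i})$$
is a scheme. At any profile where $\phi^{(i)}\ge t\phi(\mu)$ for all $i$,
$$b\ge\phi(\mu)h\Big(t\sum_\theta\mu_\theta e^{-w_\theta}p_\theta-c\cdot\sigma\Big).$$

*Proof:* The factor $\phi^{(i)}he^{-w_{\theta_i}}$ does not depend on $\theta_i$, so (5) gives (2) and (3). Since $\phi^{(i)}\le\phi(\mu)$, we have $x_i\preceq s$. Summing the payments gives the bound. ∎

### B. A Scheme of Last Resort

**Lemma 3:** Let $0<\epsilon<1$ and $L=1/(\epsilon c_0)$. There is a scheme with $s_Q\le1$ for each $Q$ and $b\ge0$ everywhere, such that $b\ge\epsilon c_0e^{-Ln}$ whenever $\mu\cdot z(Q)\ge(1+2\epsilon)c(Q)$ for some $Q$.

*Proof:* We construct one scheme for each $Q$ and add them. Write $z_i=z_{\theta_i}(Q)$ and $S=\sum_iz_i\le n$. Let $f(S)=e^{L(S-n)}$ if $S\ge(1+2\epsilon)nc(Q)$, and $f(S)=0$ otherwise.

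Build $Q$ with weight $f(S)$. With the same weight, give each peer with $z_i>0$ a favorite service. Charge
$$p_i=z_if(S)-\int_{S-z_i}^Sf(t)\,dt.$$
These are the payments of [18]. Since $f$ is nondecreasing, they satisfy (3). Put $S'=S-z_i$. A false report whose best value is $z'$ gives peer $i$ utility at most
$$(z_i-z')f(S'+z')+\int_{S'}^{S'+z'}f\ \le\ \int_{S'}^{S'+z_i}f,$$
which proves (2). Finally, $\int_{-\infty}^Sf\le f(S)/L$, so
$$b\ge f(S)\big(S/n-\epsilon c_0-c(Q)\big)\ge\epsilon c_0f(S).\qquad∎$$

### C. The Reserve

**Lemma 4:** Let $0<\epsilon<1$ and $K=(L+1)M^2/\epsilon^2$, with $L$ as in Lemma 3. Suppose $\lambda^*(F)>1+4\epsilon$ and $\eta>0$. For all large $n$, there is an ex-post mechanism such that
$$b\ge\exp\{-n(K\|\mu-F\|^2+\eta)\}\quad\text{whenever }K\|\mu-F\|^2\le1.$$

*Proof:* Choose an exponent $G$ with $G(F)=0$ and $H\ge1+4\epsilon$ at all its slopes. Let
$$\hat G(\mu)=\max_{\xi\in\Delta}\{G(\xi)-K\|\mu-\xi\|^2\}.$$
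This function is Lipschitz on $\Delta$, and $-K\|\mu-F\|^2\le\hat G(\mu)\le0$. Let $D$ be the compact set $\{\hat G\ge-L-1\}$. Define $\delta$ and $r$ by
$$e^{2\delta}=\frac{1+2\epsilon}{1+\epsilon},\qquad r=\min\Big\{\frac\epsilon M,\frac\delta{2K}\Big\}.$$
We may assume $\eta\le\delta r/4$ and $n\ge4/r$.

*Patches.* For $\mu_0\in D$, let $\xi_0$ attain $\hat G(\mu_0)$, and put $w=2K(\xi_0-\mu_0)$. The optimality of $\xi_0$ says exactly that (7) holds at $\xi_0$ with this $w$ and $K$. Also $K\|\mu_0-\xi_0\|^2\le L+1$, so $M\|\mu_0-\xi_0\|\le\epsilon$. A tariff attaining $H(\xi_0,w)$ therefore satisfies
$$\sum_\theta\mu_\theta e^{-w_\theta}p_\theta\ge1+2\epsilon\quad\text{for }\|\mu-\mu_0\|\le r.\tag{13}$$
Using $\xi_0$ as a candidate in the definition of $\hat G(\mu)$ gives
$$\hat G(\mu)\ge\hat G(\mu_0)+w\cdot(\mu-\mu_0)-K\|\mu-\mu_0\|^2.\tag{14}$$

Apply Lemma 2 to this tariff with $\phi(\mu)=e^{-n\delta\|\mu-\mu_0\|}\mathbf 1\{\|\mu-\mu_0\|\le r\}$, and multiply the scheme by $e^{n\hat G(\mu_0)}$. Call the result the *patch* at $\mu_0$. It vanishes outside the ball of radius $r$ about $\mu_0$. Inside the ball, $c\cdot s=e^{n\psi(\mu)}$, where
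$$\psi(\mu)=\hat G(\mu_0)+w\cdot(\mu-\mu_0)-\delta\|\mu-\mu_0\|\ \le\ \hat G(\mu)-\tfrac\delta2\|\mu-\mu_0\|.$$
The inequality follows from (14) and $Kr\le\delta/2$. In particular, $|s|\le1/c_0$.

If $\|\mu-\mu_0\|\le r/2$, no single change of report leaves the ball, and Lemma 2 applies with $t=e^{-2\delta}$. Elsewhere we use $b\ge-c\cdot s$. Thus the patch has
$$b\ge\epsilon e^{n\psi(\mu)}\ \text{ if }\|\mu-\mu_0\|\le r/2,\qquad b\ge-e^{n(\hat G(\mu)-\delta r/4)}\ \text{ otherwise.}\tag{15}$$

*Adding the patches.* The vectors $w$ are uniformly bounded and $\hat G$ is Lipschitz. So we can choose $N$ centers in $D$, independently of $n$, such that every $\mu\in D$ lies within $r/2$ of a center whose patch has $\psi(\mu)\ge\hat G(\mu)-\eta/2$. Add these $N$ patches to the scheme of Lemma 3. There are three cases.

- If $\mu\in D$, then (15) gives, for large $n$,
$$b\ge e^{n\hat G(\mu)}\big(\epsilon e^{-n\eta/2}-Ne^{-n\delta r/4}\big)\ge\tfrac\epsilon2e^{n(\hat G(\mu)-\eta/2)}.$$
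- If $\mu\notin D$ lies within $r$ of a center, then (11) and (13) show that the last bound in Lemma 3 applies. Hence $b\ge\epsilon c_0e^{-Ln}-Ne^{-(L+1)n}>0$ for large $n$.
- Otherwise every patch vanishes, and $b\ge0$.

The total $|s|$ is bounded by a constant independent of $n$. Dividing by that constant gives an ex-post mechanism with $b\ge e^{n(\hat G(\mu)-\eta)}$ on $D$, for large $n$. If $K\|\mu-F\|^2\le1$, then $\mu\in D$, and the claim follows. ∎

### D. The Mechanism

Fix $0<\epsilon<1$. Let $\mathcal F_\epsilon=\{F:\lambda^*(F)>1+4\epsilon\}$ and $\beta=\epsilon^2c_0$. If $\mathcal F_\epsilon$ is empty, build nothing. Otherwise proceed as follows.

For $F\in\mathcal F_\epsilon$, define a $0$-tariff $\tau(F)$ as a mixture. Put weight $1-\epsilon$ on a tariff attaining $W(F)$. Put weight $\epsilon$ on a tariff attaining $\lambda_B(F)$, scaled so that $c\cdot\sigma=c_0$. The mixture has $|\sigma|\le1$, so its prices and gross values lie in $[0,1]$. Under $F$, its profit is at least $4\beta$ and its welfare is at least $W(F)-\epsilon$.

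Let $\delta=\beta/4$, and let $K$ be as in Lemma 4. Note that $K$ does not depend on $F$. Choose $r>0$ with
$$r\sqrt d\le\beta,\qquad Kr^2\le1,\qquad Kr\le\delta/4.$$
Moving the distribution by at most $r$ changes the profit and welfare of $\tau(F)$ by at most $\beta$. In particular,
$$W(F')\ge W(F)-\epsilon-\beta\quad\text{if }F\in\mathcal F_\epsilon\text{ and }\|F'-F\|\le r.\tag{16}$$

Choose $F_1,\dots,F_J\in\mathcal F_\epsilon$ such that every point of $\mathcal F_\epsilon$ is within $r/8$ of one of them. Put
$$g_j(\mu)=e^{-n\delta(\|\mu-F_j\|-r/4)^+},\qquad\phi_j(\mu)=\frac{g_j(\mu)\,\mathbf 1\{\|\mu-F_j\|\le r\}}{\max\{1,\sum_lg_l(\mu)\}}.$$
Let $\mathcal S_j$ be the scheme of Lemma 2 for $\tau(F_j)$ and $\phi_j$. The sum $\mathcal S=\sum_j\mathcal S_j$ has $|s|\le1$. Let $\mathcal R_j$ be the mechanism of Lemma 4 for $F_j$, with $\eta=\delta r/8$. Our mechanism is
$$(1-\epsilon)\,\mathcal S+\frac\epsilon J\sum_j\mathcal R_j.\tag{17}$$

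*Cost-covering.* Take $n\ge8/r$. If $\|\mu-F_j\|\le3r/4$, a change of one report alters the numerator and the denominator of $\phi_j$ by factors of at most $e^{2\delta}$ each. So Lemma 2 applies with $t=1-\beta\le e^{-4\delta}$, and $\mathcal S_j$ has surplus at least $\phi_j(4\beta-2\beta)\ge0$.

If $3r/4<\|\mu-F_j\|\le r$, the deficit of $\mathcal S_j$ is at most $e^{-n\delta r/2}$. The surplus of $\mathcal R_j$ there is at least $e^{-n(Kr^2+\eta)}\ge e^{-3n\delta r/8}$. Beyond distance $r$, the scheme $\mathcal S_j$ vanishes. Hence (17) is an ex-post mechanism for all large $n$.

*Welfare.* Let the true distribution be $F\in\mathcal F_\epsilon$. By Chebyshev's inequality, $\|\mu-F\|\le r/8$ with probability at least $1-64/(nr^2)$. On this event some $g_j$ equals 1. So the indices with $\|\mu-F_j\|\le3r/4$ have weights $\phi_j$ summing to at least $1-Je^{-n\delta r/2}$.

For each such index $\|F_j-F\|\le r$. By (16), the welfare per peer of $\mathcal S_j$ is at least
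$$\phi_j\big(W(F_j)-\epsilon-2\beta\big)\ge\phi_j\big(W(F)-5\epsilon\big).$$
In all cases the welfare per peer of $\mathcal S_j$ is at least $-\phi_j$, and that of $\mathcal R_j$ is nonnegative by (3) and (4).

There is therefore an $n(\epsilon)$ such that, for $n\ge n(\epsilon)$, (17) is an ex-post mechanism with expected welfare at least $n(W(F)-7\epsilon)$ for every $F\in\mathcal F_\epsilon$. Let $\mathcal M_n$ be (17) with $\epsilon=\epsilon_n$, where $\epsilon_n\to0$ slowly enough that $n\ge n(\epsilon_n)$. For the finitely many $n$ that are too small, build nothing.

If $\lambda^*(F)>1$, then $F\in\mathcal F_{\epsilon_n}$ for all large $n$, and $W(F)>0$. An ex-post mechanism is feasible for the Bayesian problem, so Lemma 1 completes the proof. ∎

## Appendix IV. Proof of Theorem 2(b)

Add a third service, which types 1, 2 and 3 value at zero. Add $m$ new types who value only this service, at $a_j=2^{j-m}$ for $j=1,\dots,m$. Put $\alpha=200a_1$, with $m$ large enough that $\alpha<1/2$, and let $c=1.18\alpha$.

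With probability $\alpha$, a peer is drawn from the original distribution. Otherwise he has a new type, whose value is at least $a_j$ with conditional probability
$$N_j=(a_1/a_j)\,8^{a_1-a_j}.$$
Prices of 1, 2 and 0 give everyone a favorite service and raise $1.19\alpha>c$. With $a_0=0$, the mean value of a new type is $\sum_j(a_j-a_{j-1})N_j\ge ma_1/16$. So the ratio of expected value to cost tends to infinity with $m$.

Define $Z$, $X$ and $P$ as in Section III-B. For an old type let $X$ count the first two services, and for a new type the third. Let $\bar\nu_j$ be the total weight that $\nu$ gives to new types of value at least $a_j$. Rationality and the downward incentive constraints show that the weighted utility $a_jX_j-P_j$ of new type $j$ is at least $\sum_{l<j}(a_{l+1}-a_l)X_l$. Summing over the new types gives
$$\sum_j\nu_jP_j\le\sum_j(a_j\bar\nu_j-a_{j+1}\bar\nu_{j+1})X_j,\tag{18}$$
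where $a_{m+1}\bar\nu_{m+1}$ means zero.

Parametrize the two earlier paths consecutively by $t\in[0,\log8]$, with $dt=du/u$, and multiply them by $\alpha/1664$. For the new types take
$$\bar\nu_j(t)=(1-\alpha)8^{-a_1}N_je^{a_jt}.$$
Then $d\bar\nu_j/dt=a_j\bar\nu_j=(1-\alpha)a_1e^{-a_j(\log8-t)}$, which is nonincreasing in $j$. So the coefficients in (18) are nonnegative and equal $d\nu_j/dt$. As before, $dZ/dt\ge ncZ$. The final weights sum to 1, so $Z(\nu(0))\le8^{-nc}$.

For the enlarged distribution $F$,
$$\sum_\theta F_\theta\log\frac{F_\theta}{\nu_\theta(0)}<(1.171\alpha+a_1)\log8=1.176\,\alpha\log8<c\log8.$$
The likelihood ratio argument of part (a) finishes the proof. ∎

## Appendix V. Proof of Theorem 3

**Lemma 5:** For each $\theta$, let $w_\theta(\kappa)$ be continuous and convex on $\kappa\ge0$, with $w_\theta(0)=0$ and finite right derivative $w'_\theta$. Suppose that for each $\kappa$ there is a $w(\kappa)$-tariff with $c\cdot\sigma=1$ and
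$$p_\theta\ge w'_\theta(\kappa)e^{w_\theta(\kappa)}\quad\text{for all }\theta.\tag{19}$$
Then $\lambda^*(F)\ge F\cdot w'(0)$.

*Proof:* Take $\lambda<F\cdot w'(0)$, and put
$$G(\mu)=\inf_{\kappa\ge0}\{\mu\cdot w(\kappa)-\lambda\kappa\}.$$
This is a concave exponent, and convexity of $w$ gives $G(F)=0$.

Let $u$ be a slope of $G$ at $\mu$. By concavity the quadratic term in (7) can be dropped, so $\mu$ maximizes $G(\xi)-u\cdot\xi$ over $\Delta$. The function
$$\ell(\xi,\kappa)=\xi\cdot(w(\kappa)-u)-\lambda\kappa$$
is continuous, affine in $\xi$ and convex in $\kappa$, and $\Delta$ is compact. The minimax theorem [19] gives $\max_\xi\inf_\kappa\ell=\inf_\kappa\max_\xi\ell$. The last infimum is attained at some $\kappa^*$, because $\ell(F,\kappa)\to\infty$. Thus $(\mu,\kappa^*)$ is a saddle point.

Optimality of $\kappa^*$ gives $\mu\cdot w'(\kappa^*)\ge\lambda$. Optimality of $\mu$ says that $w_\theta(\kappa^*)-u_\theta$ takes its largest value at every type in the support of $\mu$. After adding a constant to $u$, we therefore have $u\ge w(\kappa^*)$, with equality on that support. The tariff for $\kappa^*$ is then a $u$-tariff, and (19) gives $H(\mu,u)\ge\mu\cdot w'(\kappa^*)\ge\lambda$. ∎

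*Proof of (a):* Take a $0$-tariff $(\sigma,x,p)$ attaining $\lambda_B(F)$, and put $\rho=1/\sqrt5$. Let
$$\zeta_\theta=\max\{v_\theta\cdot x_{\theta'}:\ v_\theta\cdot x_{\theta'}\ge p_{\theta'}\}\ \ge\ p_\theta.$$
For $q\ge0$, form a new menu by raising every price below $q$ to $q$. Best responses can be chosen, piecewise constant in $q$, as follows.

- If $q\le p_\theta$, type $\theta$ keeps his item and pays $p_\theta$.
- If $p_\theta<q\le\zeta_\theta$, he buys some item and pays at least $q$.
- If $q>\zeta_\theta$, he buys nothing.

Integrate the resulting services and payments against the measure on $q\ge0$ whose distribution function is
$$X(q)=\rho\big(1+2\sinh(\rho\kappa q)\big),$$
including its atom at zero. The result is incentive compatible and rational. Define
$$w_\theta(\kappa)=\max\{\rho\kappa p_\theta,\ \log\cosh(\rho\kappa\zeta_\theta)\}.$$
This is convex, with $w_\theta(0)=0$ and $w'_\theta(0)=\rho p_\theta$.

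The service received by type $\theta$ is $\preceq X(\zeta_\theta)\sigma$. The Cauchy–Schwarz inequality gives $1+2\sinh h\le\sqrt5\cosh h$, so $X(\zeta_\theta)\le e^{w_\theta(\kappa)}$. With $\sigma$ unchanged, we therefore have a $w(\kappa)$-tariff.

The payment of type $\theta$ is at least
$$p_\theta X(p_\theta)\ge\rho p_\theta e^{\rho\kappa p_\theta},$$
because $1+2\sinh h\ge e^h$ for $h\ge0$. Since the density $X'$ is nondecreasing, his payment is also at least
$$\int_0^{\zeta_\theta}qX'(q)\,dq\ge\frac{\zeta_\theta}2\big(X(\zeta_\theta)-X(0)\big)=\rho\zeta_\theta\sinh(\rho\kappa\zeta_\theta).$$
These two lower bounds are the derivatives in $\kappa$ of the two functions whose maximum is $e^{w_\theta(\kappa)}$. Hence (19) holds, and Lemma 5 gives $\lambda^*\ge\rho F\cdot p=\lambda_B/\sqrt5$.

*Proof of (b):* Let $\pi_1<\dots<\pi_m$ be the distinct prices. Put $T_l=\{\theta:p_\theta\ge\pi_l\}$ and $f_l=\min_{\theta\in T_l}U_\theta$. In menu $l$, give each $\theta\in T_l$ the item $(x_\theta,p_\theta+f_l)$, and give the other types nothing. This is rational, and it is incentive compatible for types in $T_l$. A type outside $T_l$ obtains at most $U_\theta-f_l$ by imitation, which is nonpositive because the tariff is ordered.

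Add these menus, with weight $e^{\kappa\pi_1}$ on the first and weight $e^{\kappa\pi_l}-e^{\kappa\pi_{l-1}}$ on menu $l>1$. Type $\theta$ receives $e^{\kappa p_\theta}x_\theta$ and pays at least $p_\theta e^{\kappa p_\theta}$. Lemma 5 now applies with $w_\theta(\kappa)=\kappa p_\theta$.

*Proof of (c):* Take a $0$-tariff attaining $\lambda_B(F)$. Incentive compatibility makes $u\cdot x_\theta$ nondecreasing in $\theta$. Retain the item of type $\theta$ only if its price exceeds the prices of all lower types. List the retained items in order of type, preceded by exclusion. Let each type choose a best entry, breaking ties toward the later one.

Along the list, both the price and $u\cdot x$ are nondecreasing. So if one type weakly prefers an entry to all earlier entries, every higher type does too. This has two consequences. First, payments in the new tariff are nondecreasing in $\theta$. Second, type $\theta$ pays at least the price of the last retained item that belonged to a type no higher than his own, and that price is at least $p_\theta$. The new tariff therefore also attains $\lambda_B(F)$.

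Since $u\ge0$, its net utilities are nondecreasing in $\theta$. It is thus ordered, and (b) gives $\lambda^*\ge\lambda_B$. ∎
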